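\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{How Many Confidence Levels Does Mixture-Quantile Regression Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many confidence levels are needed to fit a mixture-quantile regression by linear programming. The conditional quantile function is a location term plus a nonnegative combination of $I$ basis quantile functions. The continuous ranked probability score (CRPS) is replaced by a weighted sum of pinball losses. We require every solution of the resulting program to be within a factor $1+\epsilon$ of the minimal CRPS, where $0<\epsilon\le1/2$. Order $I+\sqrt{I/\epsilon}$ levels are sufficient for every integrable basis and necessary for some. The sufficient levels are chosen without the data, while the lower bound also covers levels chosen after seeing the data. I-splines of fixed degree with equidistant knots need fewer levels. For unpenalized fits with a common weight basis, order $I+\epsilon^{-1/2}$ levels suffice, and this is sharp when $\epsilon$ is below a constant times $I^{-2}$.
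\end{abstract}

\section{INTRODUCTION}

This paper studies the loss caused by fitting a conditional quantile function at finitely many confidence levels. Peng and Uryasev (2025) model this function by a mixture of $I$ basis quantile functions whose weights depend on factors. Their estimator minimizes the CRPS, which is an integral of pinball losses over all levels. To obtain a linear program they keep $M$ levels, only four in their first experiment. The size of the program is proportional to $M$. They note that their matrix of basis values has full column rank for suitable bases when $M\ge I+1$, but they do not bound the loss in CRPS.

We establish the following results for the unweighted CRPS and relative loss $\epsilon\le1/2$.
\begin{itemize}
\item For every integrable basis, $4I+93\sqrt{I/\epsilon}$ levels suffice (Section \ref{sec_upper}). The same levels serve all data sets, any number of factors and all nonnegative weight functions.
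\item For some bases this order is necessary (Section \ref{sec_lower}). A single data set defeats every smaller set of levels, whatever weights the levels are given.
\item Levels chosen without knowledge of the basis must number at least a constant times $1/\epsilon$, already for one bounded basis function (Section \ref{sec_lower}).
\item For equidistant I-splines of fixed degree, order $I+\epsilon^{-1/2}$ levels suffice in the unpenalized model with a common weight basis. This is sharp for $\epsilon$ below a constant times $I^{-2}$ (Section \ref{sec_spline}).
\end{itemize}

In other words, once $M$ exceeds a constant multiple of $I$, the best possible relative loss is of order $I/M^2$ for the worst basis and of order $1/M^2$ for I-splines.

\section{LITERATURE REVIEW}

\textit{Discretized CRPS} is a common training objective (Berrisch and Ziel, 2023; Fakoor et al., 2023). It rests on the quantile representation of Laio and Tamea (2007). With equidistant midpoint levels it equals the CRPS of an ensemble (Br\"ocker, 2012), which gives an additive error of order $1/M$ for forecasts with a fixed bounded support. Zamo and Naveau (2018) compare ways to evaluate the score of a given forecast from finitely many quantiles.

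\textit{Exact CRPS minimization} avoids the grid but is not a linear program. Gasthaus et al.\ (2019) use a closed form for linear splines. Dombry and Zaoui (2024) bound the sampling error of exact minimizers.

\textit{Row sampling for quantile regression} (Yang et al., 2014; Li et al., 2020) gives relative guarantees like ours. It reduces the number of observations at one level, and its sample sizes grow at least like $\epsilon^{-2}$.

\textit{Polygonal approximation} of one convex function has error of order $M^{-2}$ (see Rote, 1992). This is the origin of the exponent in $\epsilon^{-1/2}$.

\textit{Tools} that we borrow are the existence theorem for positive quadrature (Richter, 1957; Bayer and Teichmann, 2006), the splitting of stop-loss premiums of comonotone sums (Dhaene et al., 2002), and the stability of B-splines (de Boor, 2001). The labels in our lower bound are a one-sided version of the embeddings of Assouad (1983). The spline result builds on the coverage property of regression quantiles (Koenker and Bassett, 1978).

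\paragraph{Comparison}
To our knowledge, the following features are new: \textit{(i)} a relative guarantee for the discretized fit that needs no boundedness, smoothness or correct specification, \textit{(ii)} the sharp joint dependence on $I$ and $\epsilon$, and \textit{(iii)} lower bounds on the loss of the fitted model, which do not follow from lower bounds on the quadrature error.

\section{PROBLEM DESCRIPTION}\label{sec_problem}

This section fixes the model, the two estimation problems and the notion of accuracy.
\begin{itemize}
\item quantile function $=$ nondecreasing, left-continuous, integrable function on $(0,1)$
\item $Q_1,\dots,Q_I=$ nonconstant basis quantile functions
\item $\mathcal C=\{a_0+\sum_{i=1}^Ia_iQ_i:\ a_0\in\mathbb R,\ a_1,\dots,a_I\ge0\}=$ cone of mixtures
\item $\rho_p(z)=pz+(-z)_+=$ pinball loss
\item rule $=$ probability measure $\omega=\sum_{m=1}^Mw_m\delta_{p_m}$ on $(0,1)$, with levels $p_m$
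\item $\E=$ average over a finite data set of pairs $(y,\bm x)$
\item $c,C=$ positive constants that may change from line to line. They are absolute, except that in results on splines they depend on the degree.
\end{itemize}

For a quantile function $G$, the CRPS and its discretization are
\[
S(G,y)=2\int_0^1\rho_p(y-G(p))\dd p,\qquad
S_\omega(G,y)=2\sum_{m=1}^Mw_m\,\rho_{p_m}(y-G(p_m)).
\]
The Factor Model of Mixture Quantiles is
\begin{equation}\label{model}
G(p,\bm x)=f_0(\bm x)+\sum_{i=1}^If_i(\bm x)Q_i(p),\qquad f_i=\sum_{j=0}^Ja_{ij}B_j .
\end{equation}
The weight basis $B_0,\dots,B_J$ is nonnegative and common to all $i$. The only constraints are $a_{ij}\ge0$ for $i\ge1$. The two problems of Peng and Uryasev (2025), with uniform weight in the first, read as follows.

\begin{problem}\label{p1}
Minimize $R(G)=\E\,S(G(\cdot,\bm x),y)$ over the model \eqref{model}.
\end{problem}
\begin{problem}\label{p2}
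Minimize $R_\omega(G)=\E\,S_\omega(G(\cdot,\bm x),y)$ over the model \eqref{model}.
\end{problem}

We call $\omega$ \emph{$\epsilon$-accurate} on a data set if every solution $\widehat G$ of Problem \ref{p2} satisfies
\[
R(\widehat G)\le(1+\epsilon)\min R .
\]
The definition covers every solution because a solver may return any of them.

\section{UPPER BOUND}\label{sec_upper}

This section shows that one rule approximates the score on the whole cone. The proof is in Appendix \ref{app_upper}.

\begin{theorem}\label{thm_upper}
For any basis $Q_1,\dots,Q_I$ and any integer $k\ge1$, there is a rule with at most $4Ik$ levels such that
\[
|S_\omega(G,y)-S(G,y)|\le\frac{180}{Ik^2}\,S(G,y)\qquad\text{for all }G\in\mathcal C,\ y\in\mathbb R .
\]
\end{theorem}

The inequality holds for each observation. It therefore also applies to nonnegative weights given by low-rank tensors or neural networks, and it survives extra constraints and nonnegative penalties.

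The proof first splits the score of a mixture into scores of single basis functions. About $Ik$ moment conditions then make the error change slowly in $y$, at rate $1/(Ik)$, for all basis functions at once. About $k$ further conditions per function make its error vanish on a grid of $k$ responses. The two gains multiply.

\section{LOWER BOUND}\label{sec_lower}

This section shows that Theorem \ref{thm_upper} cannot be improved, even when only the minimizer matters. The proof is in Appendix \ref{app_lower}.

We say that the weight basis \emph{separates} the observed factor values if, for each of them, some $B_j$ is positive there and zero at the others. B-splines of any degree with enough knots have this property.

\begin{theorem}\label{thm_lower}
\begin{enumerate}
\item[(a)] For all $I,k\ge1$ there are $I$ basis functions with values in $[0,C]$ and a data set with one factor such that, for any separating weight basis, no rule with at most $Ik/2$ levels is $c/(Ik^2)$-accurate.
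\item[(b)] For every $I\ge2$ there are $I$ basis functions and a data set without factors on which no rule with at most $I-2$ levels is $1/2$-accurate.
\item[(c)] For every rule with $M$ levels there are one basis function with values in $[0,C]$ and a data set without factors on which the rule is not $c/M$-accurate.
\end{enumerate}
\end{theorem}

Part (b) reflects a lack of identifiability and uses ties between solutions. Parts (a) and (c) do not rely on ties: every extreme point of the set of optimal fits has the stated loss.

\begin{corollary}\label{cor}
Let $I\ge1$ and $0<\epsilon\le1/2$. Let $M^*(I,\epsilon)$ be the least $M$ such that every basis of size $I$ has a rule with at most $M$ levels that is $\epsilon$-accurate for all data sets and weight bases. Then
\[
c\left(I+\sqrt{I/\epsilon}\right)\le M^*(I,\epsilon)\le4I+93\sqrt{I/\epsilon}.
\]
The same bounds hold if the rule may depend on the data and the weight basis.
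\end{corollary}

\begin{proof}
Take $k=\lceil\sqrt{540/(I\epsilon)}\rceil$ in Theorem \ref{thm_upper} and use $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. For the lower bound, let $c_1$ be the constant $c$ in Theorem \ref{thm_lower}(a). If $I\epsilon\le c_1$, apply (a) with $k=\lfloor\sqrt{c_1/(I\epsilon)}\rfloor$. Otherwise $\sqrt{I/\epsilon}\le I/\sqrt{c_1}$, and (b) gives $M\ge\max\{1,I-1\}\ge I/2$.
\end{proof}

\section{SPLINE BASIS QUANTILE FUNCTIONS}\label{sec_spline}

This section treats the basis recommended by Peng and Uryasev (2025): I-splines, possibly combined with a few other quantile functions for the tails. The proofs are in Appendices \ref{app_spline} and \ref{app_spline_lower}.

The I-splines of degree $r\ge1$ with knots $0,1/n,\dots,1$ are $n+r-1$ piecewise polynomials that increase from $0$ to $1$ (Ramsay, 1988). Each derivative $Q_i'$ is a B-spline scaled to be a probability density. It is at most $rn$, and its support $A_i$ consists of at most $r$ consecutive knot intervals.

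\begin{theorem}\label{thm_spline}
Let the basis consist of these I-splines and $L\ge0$ other quantile functions, $I$ functions in all. For $0<\epsilon\le1/2$ there is a rule with at most
\[
C\left(I+\sqrt{(L+1)/\epsilon}\right)
\]
levels that is $\epsilon$-accurate in the model \eqref{model} for all data sets and weight bases.
\end{theorem}

\begin{theorem}\label{thm_spline_lower}
Let the basis consist of the I-splines alone, and let $\omega$ be any rule with $M$ levels.
\begin{enumerate}
\item[(a)] On some data set without factors, $\omega$ is not $c/(M+I)^2$-accurate.
\item[(b)] For some $i$ and $y$, $\ |S_\omega(Q_i,y)-S(Q_i,y)|\ge cI(M+I)^{-2}\,S(Q_i,y)$.
\end{enumerate}
\end{theorem}

Part (a) shows that Theorem \ref{thm_spline} is sharp for $L=0$ and $\epsilon\le cI^{-2}$. Part (b) shows that it cannot be obtained from a uniform approximation of the score. The quadrature error is large only when the response falls on a steep part of the quantile function. Optimality of the fit makes such observations rare, and this saves the factor $I$.

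\section{CONCLUSION}

For the unweighted CRPS and nonnegative mixtures, the worst basis needs order $I+\sqrt{I/\epsilon}$ confidence levels. Knowledge of the basis improves the dependence on $\epsilon$, whereas knowledge of the data does not improve the worst-case order. Our results concern the loss from discretization on a given sample. They do not cover weighted versions of the CRPS or noncrossing mixtures with signed coefficients, and the constants are not optimized.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. \emph{Bull. Soc. Math. France} 111.
\item Bayer, C. and J. Teichmann (2006). The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.} 134.
\item Berrisch, J. and F. Ziel (2023). CRPS learning. \emph{J. Econometrics} 237.
\item Br\"ocker, J. (2012). Evaluating raw ensembles with the continuous ranked probability score. \emph{Q. J. R. Meteorol. Soc.} 138.
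\item de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.
\item Dhaene, J., M. Denuit, M. Goovaerts, R. Kaas and D. Vyncke (2002). The concept of comonotonicity in actuarial science and finance: theory. \emph{Insurance Math. Econom.} 31.
\item Dombry, C. and A. Zaoui (2024). Distributional regression: CRPS-error bounds for model fitting, model selection and convex aggregation. \emph{NeurIPS}.
\item Fakoor, R., T. Kim, J. Mueller, A. Smola and R. Tibshirani (2023). Flexible model aggregation for quantile regression. \emph{J. Mach. Learn. Res.} 24.
\item Gasthaus, J. et al. (2019). Probabilistic forecasting with spline quantile function RNNs. \emph{AISTATS}.
\item Koenker, R. and G. Bassett (1978). Regression quantiles. \emph{Econometrica} 46.
\item Laio, F. and S. Tamea (2007). Verification tools for probabilistic forecasts of continuous hydrological variables. \emph{Hydrol. Earth Syst. Sci.} 11.
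\item Li, Y., R. Wang, L. Yang and H. Zhang (2020). Nearly linear row sampling algorithm for quantile regression. \emph{ICML}.
\item Peng, C. and S. Uryasev (2025). Nonparametric distributional regression via quantile regression. \emph{AISTATS}. arXiv:2301.13843.
\item Ramsay, J. (1988). Monotone regression splines in action. \emph{Statist. Sci.} 3.
\item Richter, H. (1957). Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl\"atter der DGVM} 3.
\item Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing} 48.
\item Yang, J., X. Meng and M. Mahoney (2014). Quantile regression for large-scale applications. \emph{SIAM J. Sci. Comput.} 36.
\item Zamo, M. and P. Naveau (2018). Estimation of the continuous ranked probability score with limited information and applications to ensemble weather forecasts. \emph{Math. Geosci.} 50.
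\end{list}
\normalsize

\appendix
\numberwithin{equation}{section}
\section*{Supplementary Materials}

\section{Preliminaries}

Let $G$ be a quantile function and $F$ its distribution function, so that $G(p)\le t$ if and only if $p\le F(t)$. We use the standard formula
\begin{equation}\label{cdf}
S(G,y)=\int_{\mathbb R}\left(F(t)-\one\{y\le t\}\right)^2\dd t .
\end{equation}
Below, $\lambda$ is either a rule or Lebesgue measure, in which case $S_\lambda=S$. Put $W(v)=\lambda((0,v])$. If $\lambda$ has mean $1/2$, the convex function $S_\lambda(G,\cdot)$ has right derivative
\begin{equation}\label{deriv}
\partial_yS_\lambda(G,y)=2W(F(y))-1 .
\end{equation}
By \eqref{deriv} and \eqref{cdf},
\begin{equation}\label{coercive}
S(G,y)\ge\max\left\{S(G,G(\tfrac12)),\ \tfrac14|y-G(\tfrac12)|\right\}.
\end{equation}
For every $u\in[0,1]$, comparing integrands gives
\begin{equation}\label{dual}
S_\lambda(G,y)=2\int(\one\{p>u\}-p)(G-y)\dd\lambda+2P_u(G,y),
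\end{equation}
where
\[
P_u(G,y)=\int_{p\le u}(G-y)_+\dd\lambda+\int_{p>u}(y-G)_+\dd\lambda\ge0 .
\]
The remainder $P_u$ vanishes at $u=F(y)$.

The next lemma is the comonotone splitting of Dhaene et al.\ (2002).

\begin{lemma}\label{split}
Let $G=a_0+\sum_ia_iQ_i$, where the sum is nonempty and all its $a_i$ are positive. Every $y\in\mathbb R$ can be written as $a_0+\sum_ia_iy_i$ so that, for each $p$, the numbers $Q_i(p)-y_i$ are all nonnegative or all nonpositive. Consequently $S_\lambda(G,y)=\sum_ia_iS_\lambda(Q_i,y_i)$ for every $\lambda$.
\end{lemma}

\begin{proof}
Let $u=F(y)$. Then $y$ lies between $\sup_{p\le u}G(p)$ and $\inf_{p>u}G(p)$, with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. Both endpoints are additive over nondecreasing functions. So we can choose real $y_i$ between $\sup_{p\le u}Q_i(p)$ and $\inf_{p>u}Q_i(p)$ with the required sum. Finally, $\rho_p$ is linear on each half-line.
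\end{proof}

\section{Proof of Theorem \ref{thm_upper}}\label{app_upper}

We use Richter's theorem: given $d$ integrable functions on a measure space, some nonnegative measure with at most $d$ atoms in that space gives each of them the same integral.

Let $t_l=\sin^2(\pi l/(2m))$ for $l=0,\dots,m$. Since $(\sin^2\phi)'=\sin2\phi$, each $v\in[t_{l-1},t_l]$ satisfies
\begin{equation}\label{mesh}
t_l-t_{l-1}\le\frac{\pi\sqrt{v(1-v)}}{m}+\frac5{m^2}.
\end{equation}

\begin{lemma}\label{rule}
Let $m\ge k\ge1$ and $q\ge1$. Let finitely many points, including all $t_l$, cut $(0,1)$ into $m'$ open cells. For any $L$ nonconstant quantile functions $Q_i$, there is a rule with at most $(q+1)m'+(2k-1)L$ levels, all inside the cells, such that:
\begin{enumerate}
\item[(i)] it integrates exactly every function that is a polynomial of degree at most $q$ on each cell;
\item[(ii)] $|S_\omega(Q_i,y)-S(Q_i,y)|\le\frac{180}{km}S(Q_i,y)$ for all $i$ and $y$.
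\end{enumerate}
\end{lemma}

\begin{proof}
Shifting and scaling $Q_i$ does not affect (ii). So assume $Q_i(\frac12)=0$ and $S(Q_i,0)=1$. By \eqref{coercive}, $S(Q_i,y)\ge(1+|y|)/5$.

Define $s_j\ge0$ by $(1+s_j)^{-1/4}=1-j/k$ for $j=0,\dots,k-1$. Apply Richter's theorem on the union of the cells to the piecewise polynomials and to the functions $p\mapsto\rho_p(\pm s_j-Q_i(p))$. Since $s_0=0$, this gives the stated number of levels. Property (i) holds, so $\omega$ is a probability measure with mean $1/2$ and $W(t_l)=t_l$.

Fix $i$, let $F$ be the distribution function of $Q_i$, and put $D(y)=S_\omega(Q_i,y)-S(Q_i,y)$. Then $D(\pm s_j)=0$. Formula \eqref{cdf} for $S(Q_i,0)=1$ gives $|y|\min\{F(y),1-F(y)\}^2\le1$. Hence
\[
F(y)(1-F(y))\le\min\{\tfrac14,|y|^{-1/2}\}\le\tfrac{\sqrt{17}}4(1+|y|)^{-1/2}.
\]
By \eqref{deriv} and \eqref{mesh}, almost everywhere
\[
|D'(y)|=2|W(F(y))-F(y)|\le\frac{6.5}{m}(1+|y|)^{-1/4}+\frac{10}{m^2}.
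\]
For $y\ge0$, let $s_j$ be the last grid point not exceeding $y$. Then
\[
\int_{s_j}^y(1+t)^{-1/4}\dd t\le(1+y)\int_{s_j}^y(1+t)^{-5/4}\dd t\le\frac{4(1+y)}k ,
\]
including when $j=k-1$. As $m\ge k$, we get $|D(y)|\le36(1+y)/(km)$. The case $y<0$ is symmetric, and (ii) follows.
\end{proof}

To prove the theorem, take $L=I$, $q=1$ and $m'=m=Ik$. The rule has at most $4Ik$ levels. For nonconstant $G\in\mathcal C$, the bound follows from (ii) and Lemma \ref{split}. For constant $G$, the rule is exact by (i). \qed

\section{Proof of Theorem \ref{thm_lower}}\label{app_lower}

\subsection{Parts (a) and (c)}

Each basis function has two steep ramps. Responses placed on the ramps make $R$ curved in a region where $R_\omega$ is affine. Each function also has jumps that carry a label, which lets the data select that function alone.

\paragraph{Labels}
Put $\tau=1/(24I)$, and let $d$ be the least integer with $8^d\ge I$. Write $i-1$ with $d$ octal digits, the most significant first. Let $\bm e_{i0},\dots,\bm e_{i,d-1}\in\{0,1\}^3$ be the binary forms of these digits, and set
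\[
\bm g_i=(1,1,1)+\sum_{l=0}^{d-1}(2/5)^l\bm e_{il}\in[1,8/3]^3 .
\]
Suppose that the digits for $i$ and $j$ first differ at position $l$. Then $|i-j|\le8^{d-l}\le8^{1-l}I$ and $|\bm g_i-\bm g_j|\ge(2/5)^l/3$. Since $4/25>1/8$,
\begin{equation}\label{label}
|\bm g_i-\bm g_j|^2\ge\tau|i-j|/3 .
\end{equation}

\paragraph{Basis}
Let $T_i=[\frac{19}{24}+(i-1)\tau,\frac{19}{24}+i\tau]$. These intervals fill the middle third of $[\frac68,\frac78]$. Let the measure $\nu_i$ have density $1/\tau$ on $T_i\cup(T_i+\frac18)$. Define $Q_i(p)=\mu_i((0,p))$, where
\[
\mu_i=\nu_i+\sum_{l=1}^7z_{il}\delta_{l/8},\qquad
(z_{i1},\dots,z_{i5})=10^4\,(1,\bm g_i,|\bm g_i|^2),\qquad z_{i6}=z_{i7}=1 .
\]
Then $0\le Q_i\le C$. The ramps have disjoint interiors, so $1,Q_1,\dots,Q_I$ are linearly independent.

\paragraph{Data}
Cut each $T_i$ into $k$ equal intervals of half-length $\tau s$, where $s=1/(2k)$. Each of the $Ik$ midpoints $u$ defines a group of observations with its own factor value. All groups have the same size. The weight basis separates the groups, so both problems split into one problem over $\mathcal C$ per group.

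Fix a midpoint $u\in T_i$ and put $u'=u+\frac18$. The \emph{nodes} of its group are $u$, $u'$ and $0,\frac18,\dots,1$. Given $\bm\xi\in\mathbb R^5$, let $\varphi$ be continuous and linear between nodes, with slope $0$ left of $0$ and slope $2$ right of $1$. Set $\varphi(l/8)=(l/8)^2-\xi_l$ for $l=1,\dots,5$, and $\varphi(v)=v^2$ at the other nodes. Put $\kappa(v)=v^2-\varphi(v)$.

On $[\frac68,1]$ the function $\kappa$ does not depend on $\bm\xi$. Between consecutive nodes $a<b$ there, it equals $(v-a)(v-b)$, and $b-a\le1/12$. So it is $(1/12)$-Lipschitz there, and $b_j=\int\kappa\dd\nu_j$ satisfies
\begin{equation}\label{bj}
|b_j|\le1/288,\qquad|b_j-b_i|\le\tau|i-j|/6 .
\end{equation}
Now choose
\[
\bm\xi=10^{-4}\left(|\bm g_i|^2-b_i,\ -2\bm g_i,\ 1\right).
\]
For $\bm\xi=0$, the slope of $\varphi$ increases at every node, and by at least $1/8$ at the nodes up to $\frac68$. Our $\bm\xi$ affects only the increases at those nodes, each by at most $32\max_l|\xi_l|\le32\cdot22\cdot10^{-4}<1/8$. Therefore
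\[
\varphi(z)=2\sum_v\pi_v(z-v)_+
\]
for positive probabilities $\pi_v$ on the nodes, with $\pi_u=\pi_{u'}=1/16$.

The group has response $y_v$ with frequency $\pi_v$. The frequencies are rational, so they are realized by repeating observations. We take $y_0=-1$, $y_1=\sup Q_i+1$, $y_u=Q_i(u)$ and $y_{u'}=Q_i(u')$. For $l=1,\dots,7$, the response $y_{l/8}$ is the midpoint of the jump of $Q_i$ at $l/8$.

\paragraph{Problem \ref{p1} in one group}
Let $R$ now denote the average score in the group. Define
\[
\Lambda(G)=2\sum_v\pi_v\int_0^1(\one\{p>v\}-p)\,G(p)\dd p .
\]
We have $\Lambda(1)=\varphi(1)-1=0$, and so $\Lambda(\one\{p>z\})=-\Lambda(\one\{p\le z\})=\kappa(z)$. By \eqref{label} and \eqref{bj},
\[
\Lambda(Q_j)=\int\kappa\dd\mu_j=|\bm g_j-\bm g_i|^2+b_j-b_i\ge\tau|i-j|/6,\qquad\Lambda(Q_i)=0 .
\]
Also $P_v(Q_i,y_v)=0$ at every node. Let $G=a_0+\sum_ja_jQ_j\in\mathcal C$ and $\alpha=\sum_{j\ne0,i}a_j$. Identity \eqref{dual} gives
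\begin{equation}\label{excess}
R(G)-R(Q_i)\ge\frac{\tau\alpha}6+\frac18\left(P_u(G,y_u)+P_{u'}(G,y_{u'})\right).
\end{equation}
In particular $Q_i$ is optimal, and $R(Q_i)\le C$ by \eqref{cdf}. We claim that
\begin{equation}\label{growth}
\|G-Q_i\|_\infty\ge s/2\quad\Longrightarrow\quad R(G)-R(Q_i)\ge c\tau s^2 .
\end{equation}

By convexity it suffices to treat $\|G-Q_i\|_\infty=s/2$. The other basis functions are constant on each ramp of $Q_i$. Thus $G-Q_i$ changes by $a_i-1$ across $T_i$, and $|a_i-1|\le s\le1/2$. Put $e=G(u)-y_u$ and $e'=G(u')-y_{u'}$. For $|p-u|\le\tau s$,
\[
G(p)-y_u=e+a_i(p-u)/\tau .
\]
This line has its zero in that range because $|e|\le s/2$. Hence $P_u(G,y_u)\ge\tau e^2/(2a_i)\ge\tau e^2/3$, and likewise at $u'$. By \eqref{excess},
\[
R(G)-R(Q_i)\ge\frac\tau{24}\left(\alpha+e^2+e'^2\right).
\]
Since $Q_i(u')-Q_i(u)=2$, we have $|a_i-1|\le C(|e|+|e'|+\alpha)$. Therefore
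\[
s/2=\|G-Q_i\|_\infty\le|e|+C|a_i-1|+C\alpha\le C(|e|+|e'|+\alpha).
\]
One of $|e|$, $|e'|$, $\alpha$ is thus at least $cs$, which proves \eqref{growth}.

\paragraph{Problem \ref{p2} in one group}
The \emph{window} of the group is the set of $p$ at distance less than $\tau s$ from $u$ or $u'$. Suppose that it contains no level. Then $|Q_i(p_m)-y_v|\ge s$ for all levels and nodes. So $R_\omega$ is affine on $\{G\in\mathcal C:\|G-Q_i\|_\infty\le s/2\}$.

Problem \ref{p2} is a linear program bounded below, so it has a solution $G$. If $\|G-Q_i\|_\infty<s/2$, then $R_\omega(G+t)$ is affine in $t$ on this set and has an interior minimum at $t=0$. It is therefore constant. Thus $G$ is not an extreme solution, and a shift of $G$ is a solution at distance $s/2$. In either case some solution satisfies \eqref{growth}.

\paragraph{Counting}
The $Ik$ windows are disjoint. If $M\le Ik/2$, at least half of them contain no level. Some solution then has average excess at least $c\tau s^2\ge c/(Ik^2)$, while the minimal score is at most $C$. This proves (a).

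For (c), use the construction with $I=2M$ and $k=1$. Keep one group whose window contains no level, and keep only its basis function $Q_i$. The argument applies with $\alpha=0$. \qed

\subsection{Part (b)}

For small $\theta>0$, let $D_j=(1-\theta^{2j},1-\theta^{2j+1}]$ and
\[
Q_1=\one\{p>\tfrac12\}+\sum_{j=2}^I\theta^{-4j}\one\{p>1-\theta^{2j+1}\},\qquad
Q_j=Q_1+\theta^{-4j}\one_{D_j}\quad(j=2,\dots,I).
\]
Thus $Q_j$ is $Q_1$ with one jump moved to the left. The data are the responses $0$ and $1$, with empirical distribution function $F^*$. By \eqref{cdf}, $R(G)=\frac14+\int(F-F^*)^2$. In particular $R(Q_1)=\frac14+(I-1)\theta^2$.

If $M\le I-2$, some $D_j$ contains no level. Moving the coefficient of $Q_1$ to $Q_j$ does not change $R_\omega$, so some solution has $a_1=0$. Put $\alpha=\sum_{j\ge2}a_j$ for this solution.

For each $j\ge2$, its distribution function $F$ equals $1-\theta^{2j}$ on an interval of length $a_j\theta^{-4j}$. There $|F-F^*|\ge\theta^{2j}$. Moreover, $F=\frac12$ on an interval of length $\alpha$, and elsewhere $F=0$ or $F\ge1-\theta$. With $b=(\frac12-\theta)^2$, these two facts give
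\[
\int(F-F^*)^2\ge\max\{\alpha,(1-\alpha)b\}\ge\frac b{1+b}.
\]
The resulting lower bound on $R(G)/R(Q_1)$ tends to $9/5>3/2$ as $\theta\to0$. \qed

\section{Proof of Theorem \ref{thm_spline}}\label{app_spline}

Let $k\ge1$ and $m=2n+2(L+1)k$. Cut $(0,1)$ at the knots and at the points $t_l$, which include $1/2$. Apply Lemma \ref{rule} with $q=r+1$ to the $L$ additional functions. The rule $\omega$ has at most $C(n+(L+1)k)$ levels.

Problem \ref{p1} has a solution. Indeed, the values of the $f_i$ at the observations range over a polyhedral cone, and $R$ is continuous and coercive on it by \eqref{coercive}. We show that every solution $G$ of \emph{either} problem satisfies
\begin{equation}\label{goal}
|R_\omega(G)-R(G)|\le\frac C{km}R(G).
\end{equation}
Choosing $k$ of order $1+((L+1)\epsilon)^{-1/2}$ makes the factor at most $\epsilon/3$. For solutions $G^*$ of Problem \ref{p1} and $\widehat G$ of Problem \ref{p2}, we then have
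\[
(1-\epsilon/3)R(\widehat G)\le R_\omega(\widehat G)\le R_\omega(G^*)\le(1+\epsilon/3)R(G^*),
\]
which proves the theorem.

\paragraph{Step 1: quadrature error}
The rule is exact at observations where $G(\cdot,\bm x)$ is constant. At the others, split $y$ into $y_i$ by Lemma \ref{split}, over the indices with $f_i(\bm x)>0$. By Lemma \ref{rule}(ii), the additional functions contribute at most $180R(G)/(km)$ to \eqref{goal}.

Fix a spline index $i$ with $\E f_i>0$. Write $\E_iZ=\E[f_i(\bm x)Z]/\E f_i$, and let $\mathbb P_i$ be the corresponding probability. Put
\[
d_i=\max_{v\in A_i}\min\{v,1-v\}\ge1/(2n).
\]
The rule integrates $\rho_p(y_i-Q_i)=p(y_i-Q_i)+(Q_i-y_i)_+$ exactly unless $Q_i-y_i$ takes both signs in some cell $K$. Call this event $\mathcal E_i$. Such a cell is unique and lies in $A_i$. By \eqref{mesh} and $1/m\le d_i$, the error in the score is then at most $2rn|K|^2\le Cnd_i/m^2$. So the splines contribute at most
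\begin{equation}\label{contrib}
\frac C{m^2}\sum_id_i\,(\E f_i)\,n\,\mathbb P_i(\mathcal E_i).
\end{equation}

\paragraph{Step 2: optimality conditions}
Let $\lambda$ be Lebesgue measure if $G$ solves Problem \ref{p1}, and $\omega$ if it solves Problem \ref{p2}. On $\mathcal C$, the score $S_\lambda$ is the maximum over $u$ of the first term in \eqref{dual}. The maximizers are the $u$ with $P_u=0$.

This is a maximum over a compact family of affine functions of the coefficients. Its subdifferential is the convex hull of the active gradients. Optimality therefore provides, for each observation, a random level $U$ with $P_U(G(\cdot,\bm x),y)=0$ such that
\[
\E\int(\one\{p>U\}-p)\,D(p,\bm x)\dd\lambda\ge0
\]
for every feasible direction $D$. From now on expectations also average over $U$.

The weight basis is common to all terms, so $\pm f_i$, $\pm f_iQ_i$ and $f_iQ_j$ are feasible directions. Hence $\Lambda(Q)=2\E_i\int(\one\{p>U\}-p)Q\dd\lambda$ satisfies
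\begin{equation}\label{kkt}
\Lambda(1)=\Lambda(Q_i)=0,\qquad\Lambda(Q_j)\ge0\quad\text{for all }j .
\end{equation}

\paragraph{Step 3: $\mathbb P_i(\mathcal E_i)\le C/n$}
Put $V=W(U)$ and $\kappa(z)=z^2-2\E_i(z-V)_+$ for $z\in\mathbb R$. On $\mathcal E_i$, Lemma \ref{split} shows that $G<y$ to the left of $K$ and $G>y$ to its right. Since $P_U=0$ and $W$ fixes the endpoints of $K$, this forces $V\in\overline K\subset A_i$.

From $\Lambda(1)=0$ we get $\E_iV=1/2$, so $\kappa\ge0$ outside $(0,1)$. We also get
\[
\Lambda(\one\{p>v\})=2\int_{p\le v}p\dd\lambda-2\E_i(W(v)-V)_+ .
\]
Let $a$ be the last knot not exceeding $v$. Both $2\int_{p\le v}p\dd\lambda$ and $W(v)^2$ lie in $a^2+2a(W(v)-a)+[0,2/n^2]$. Therefore
\[
|\Lambda(\one\{p>v\})-\kappa(W(v))|\le2/n^2 .
\]
For a spline $Q_j$, the number $\Lambda(Q_j)$ is the average of $\Lambda(\one\{p>v\})$ under the density $Q_j'$. Also $W$ maps $A_j$ into itself. By \eqref{kkt}, every $A_j$ contains a point where $\kappa\ge-2/n^2$, and $A_i$ contains a point $z_0$ with $\kappa(z_0)\le2/n^2$.

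The $A_j$ cover $[0,1]$ and have length at most $r/n$. So there are real points $z_-<z_+$ on the two sides of $A_i$, at distances between $1/n$ and $(2r+1)/n$ from it, with $\kappa(z_\pm)\ge-2/n^2$. Write $z_0=\beta z_-+(1-\beta)z_+$, where $c\le\beta\le1-c$, and put
\[
\Delta g=\beta g(z_-)+(1-\beta)g(z_+)-g(z_0).
\]
Then $\Delta\kappa\ge-4/n^2$ and $\Delta(z^2)\le C/n^2$. Hence $\E_i\Delta(\cdot-V)_+\le C/n^2$. On the other hand,
\[
\Delta(\cdot-V)_+=\left(\min\{\beta(V-z_-),(1-\beta)(z_+-V)\}\right)_+\ge\frac cn\one\{V\in A_i\}.
\]
This proves the claim.

\paragraph{Step 4: $\sum_id_i\,\E f_i\le CR(G)$}
Let $\overline Q=Q_i-Q_i(\frac12)$, and let $H$ be the set of $p$ with $\one\{p>U\}\ne\one\{p>\frac12\}$. The equation $\Lambda(\overline Q)=0$ reads
\[
S_\lambda(Q_i,Q_i(\tfrac12))=2\,\E_i\int_H|\overline Q|\dd\lambda .
\]
Since $1/2$ is a cut point, the left side equals
\[
S(Q_i,Q_i(\tfrac12))=\int_0^1\min\{v,1-v\}^2Q_i'(v)\dd v\ge cd_i^2 .
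\]
To see the last inequality when $d_i\ge2r/n$, note that $\min\{v,1-v\}\ge d_i/2$ on $A_i$. When $d_i<2r/n$, note that $Q_i'\le rn$ puts at least half of its mass where $\min\{v,1-v\}\ge1/(4rn)$.

For the right side, $P_U=0$ and Lemma \ref{split} show that $Q_i(p)$ lies between $y_i$ and $Q_i(\frac12)$ for $\lambda$-almost every $p\in H$. Moreover $\lambda\{\overline Q\ne0\}\le2d_i$. It follows that $d_i\le C\,\E_i|y_i-Q_i(\frac12)|$.

The numbers $y_i-Q_i(\frac12)$ have a common sign. Summing over $i$ and using \eqref{coercive},
\[
\sum_id_i\,\E f_i\le C\,\E|y-G(\tfrac12,\bm x)|\le CR(G).
\]
Steps 3 and 4 bound \eqref{contrib} by $CR(G)/m^2$. Since $m\ge k$, this proves \eqref{goal}. \qed

\section{Proof of Theorem \ref{thm_spline_lower}}\label{app_spline_lower}

\subsection{Part (a)}

Put $Q_0=1$ and $Q_{I+1}=0$. The functions $N_j=Q_j-Q_{j+1}$, $j=0,\dots,I$, are the B-splines of degree $r$. A spline $\sum_j\beta_jN_j$ lies in $\mathcal C$ if and only if $\beta_0\le\dots\le\beta_I$. We use two standard facts (de Boor, 2001). First, consecutive coefficients of $\mathrm{id}(p)=p$ increase by at least $1/(rn)$. Second, $|\beta_j|$ is at most $C$ times the maximum modulus of the spline on the support of $N_j$.

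\paragraph{Data}
Given $\theta\in[\frac13,\frac23]$, cut every knot interval in the ratio $\theta:(1-\theta)$. Place the $(r+1)$-point Gauss--Legendre formula on each part. The responses are its nodes $u$, and their frequencies are its weights $\pi_u\ge c/n$.

Let $h=c_2/(M+n)$, where $c_2>0$ is small and depends only on $r$. Call a level \emph{close} if its distance to some response is less than $h$. As $\theta$ varies, each response moves monotonically with speed at least $c/n$ inside its knot interval. For uniform $\theta$, a given level is therefore close with probability at most $Cnh$. Fix $\theta$ with at most $Cc_2n$ close levels. For small $c_2$, at least $n/2$ indices $j$ have no close level in the support of $N_j$. Call these indices \emph{good}.

\paragraph{Problem \ref{p2}}
The solution set is nonempty, closed and convex. It contains no line, because the only lines in $\mathcal C$ are shifts by constants, along which $R_\omega$ is unbounded. Let $G$ be an extreme point.

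Suppose that $j$ is good and $|G-\mathrm{id}|<h$ on the supports of $N_j$ and of its neighbours $N_{j\pm1}$. By the two facts above, the constraints involving $\beta_j$ are strict when $c_2$ is small. Also $G(p_m)$ is not a response for any level in the support of $N_j$. So $G+tN_j$ is feasible and $R_\omega(G+tN_j)$ is affine for small $|t|$. This contradicts extremality.

It follows that $\max|G-\mathrm{id}|\ge h$ on at least $cn$ knot intervals.

\paragraph{Problem \ref{p1}}
The Gauss formulas are exact for the antiderivative of any spline $Q$ of degree $r$. Integration by parts then gives $\sum_u\pi_u\int_0^1(\one\{p>u\}-p)Q\dd p=0$. By \eqref{dual},
\[
R(G)-R(\mathrm{id})=2\sum_u\pi_uP_u(G,u).
\]
Consider a knot interval on which $s=\max|G-\mathrm{id}|\ge h$. By equivalence of norms on polynomials of degree $r$, uniformly in $\theta$, it contains a response $u$ with $|G(u)-u|\ge cs$, and $|G'|\le1+Cns$ on it. The response is at distance at least $c/n$ from the knots.

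Thus $G(p)-u$ keeps its sign and has modulus at least $cs$ for $|p-u|\le c\min\{s,1/n\}$. One side of $u$ contributes to $P_u$, so $P_u(G,u)\ge cs\min\{s,1/n\}\ge ch^2$. Summing over the $cn$ intervals gives $R(G)-R(\mathrm{id})\ge ch^2$, while $R(\mathrm{id})\le1$.

Finally, replace the $\pi_u$ by rational frequencies within a factor $1\pm\eta$, where $\eta$ is much smaller than $h^2$. The argument for Problem \ref{p2} used only the positions of the responses, and every value of $R$ changes by a factor within $1\pm\eta$. The bound therefore holds for a finite data set. \qed

\subsection{Part (b)}

The levels and knots cut $(0,1)$ into at most $M+n$ intervals. One of them has length at least $1/(M+n)$. On it $\sum_iQ_i'\ge n$, with at most $r$ nonzero terms. So some $Q_i$ maps it onto an interval of length $\ell\ge n/(r(M+n))$.

For $y$ in this image, $S_\omega(Q_i,y)$ is affine and $S(Q_i,y)\le1$. By \eqref{deriv} and $Q_i'\le rn$, the function $S(Q_i,y)-y^2/(rn)$ is convex there. Comparing the two endpoints with the midpoint shows that $|S_\omega-S|\ge\ell^2/(8rn)\ge cI/(M+I)^2$ at one of these three points. \qed

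\end{document}
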